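\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Volume Formula for the Finite-time Controllable
Region of Single-input Linear Discrete-time Systems with Distinct Positive
Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, a short proof is given of Zhao's formula \cite{Zhao22} for the
volume of the $N$-step controllable region of a single-input linear
discrete-time system of order $n\le N$ with distinct positive eigenvalues. The
formula is equivalent to Macdonald's bounded Littlewood identity. After the
denominators are cleared, the difference of its two sides is a polynomial in one
eigenvalue with at most $2n-1$ monomials and at least $2n-1$ positive zeros, so
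it vanishes by Rolle's theorem. The infinite-time formula, Pfaffians and
symmetric function theory are not used. Finally, the formula is carried over to
the narrow controllable region, to distinct negative eigenvalues, and to
continuous-time systems whose eigenvalues are real, distinct and nonzero, with
no two summing to zero.
\end{abstract}

\begin{keyword}
controllable region \sep zonotope \sep volume computation \sep bounded
Littlewood identity \sep Descartes' rule of signs
\end{keyword}

\end{frontmatter}

\section{Introduction}

Controllability, as introduced by Kalman and his coauthors \cite{KHN}, is a
property that a system either has or lacks. To measure how well a system can be
controlled, one may use the controllability Gramian \cite{PZB} or, for inputs of
bounded amplitude, the volume of the set of reachable states. The second measure
is studied by Zhao in papers \cite{Zhao20a}, \cite{Zhao20b} and \cite{Zhao22}.
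The main result of the last paper, its Theorem~4, gives the finite-time volume
for a single-input system with distinct positive eigenvalues as a sum over the
subsets of the spectrum.

That sum is the expansion of a single determinant, Eq.~\eqref{eq:det} below. In
this form it is the bounded Littlewood identity of Macdonald
\cite[Ch.~I, \S5, Ex.~16]{Mac}, so every proof of that identity also proves the
volume formula. The earlier proofs closest to the present one are the following.
\begin{enumerate}
\item Zhao \cite{Zhao22} uses induction on the time $N$, and Bressoud \cite{Bre}
uses induction on the dimension $n$. Both substitute the sum over subsets into a
recursion and regroup the terms by means of the same auxiliary rational
identity, which needs an inductive proof of its own.

\item Stembridge \cite{Ste} and Okada \cite{Oka98} convert a sum of minors into
a Pfaffian and then reduce the Pfaffian to a determinant.

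\item Macdonald \cite[Ch.~III, \S5, Ex.~5]{Mac} reduces the finite sum to
infinite sums by partial fractions. Fischer and H\"ongesberg \cite[\S2]{FH}
recently gave a short reduction of this kind by inclusion--exclusion and
symmetrization. The infinite sums must then be evaluated by the Schur--Littlewood
identity, which in our setting is the infinite-time volume formula.
\end{enumerate}

For $N=n$ there is a much easier argument, recalled by Bressoud \cite{Bre} as a
proof of the Weyl denominator formula: the determinant has degree $2n-1$ in one
variable, and it has $2n-1$ evident zeros. For $N>n$ the zeros are still there,
but the degree is too large.

In this paper, that easy argument is made to work for every $N\ge n$ by counting
monomials in place of the degree. One telescoping sum shows that at most $2n$
monomials occur, however large $N$ is. The same bound on positive zeros also
fixes the signs of the minors that make up the volume. The formula itself is not
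new; the contribution is this proof.

\section{The Definitions and the Volume of a Zonotope}

\subsection{The volume of a zonotope}

We use the following classical formula \cite{She}, \cite{GK}.

\begin{theorem}\label{th:zon}
For any $z_1,\dots,z_m\in\mathbb R^n$,
\[
\vol\Bigl\{\sum_{k=1}^m u_kz_k:\ |u_k|\le1\Bigr\}
=2^n\sum_{k_1<\dots<k_n}\bigl|\det[z_{k_1},\dots,z_{k_n}]\bigr|.
\]
\end{theorem}

It follows by induction on $m$, since adding a segment $[-z,z]$ to a compact
convex set increases its volume by $2\|z\|$ times the $(n-1)$-dimensional volume
of its projection onto $z^\perp$.

\subsection{The definition of the controllable region}

Consider the single-input system $x_{k+1}=Ax_k+bu_k$, where
$A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We follow the terminology of
paper \cite{Zhao22}.

\begin{defi}
The $N$-step controllable (or reachable) region is
\[
R_N(A)=\Bigl\{\sum_{k=0}^{N-1}A^kb\,u_k:\ |u_k|\le1\Bigr\}.
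\]
For invertible $A$, the narrow controllable region is $R_N^c(A)=A^{-N}R_N(A)$.
\end{defi}

When $A$ has distinct real eigenvalues, choose a real matrix $W$ with
$WAW^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and put
\[
Wb=(\beta_1,\dots,\beta_n)^T,\qquad
\kappa=2^n\Bigl|\det(W^{-1})\prod_{i=1}^n\beta_i\Bigr|.
\]

\subsection{The polynomials and factors in the volume formula}

The proof concerns three polynomials in $\lambda_1,\dots,\lambda_n$:
\begin{align*}
V_N&=\sum_{0\le k_1<\dots<k_n\le N-1}\det\bigl[\lambda_i^{k_j}\bigr]_{i,j=1}^n,\\
D_N&=\det\bigl[\lambda_i^{j-1}-\lambda_i^{N+n-j}\bigr]_{i,j=1}^n,\\
Q&=\prod_{i=1}^n(1-\lambda_i)\prod_{1\le i<j\le n}(1-\lambda_i\lambda_j).
\end{align*}
For a subset $S$ of $I=\{1,\dots,n\}$, let $\bar S=I\setminus S$ and
\begin{gather*}
c_S=(-1)^{(n+1)|S|-\sum_{i\in S}i},\qquad \Upsilon_S=\prod_{i\in S}\lambda_i,\\
\Phi_S=\prod_{i\in S}\frac1{1-\lambda_i}
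\prod_{\substack{i<j\\ i,j\in S}}\frac{\lambda_j-\lambda_i}{1-\lambda_i\lambda_j}.
\end{gather*}
Empty products equal $1$. A pair $i<j$ is \emph{split} by $S$ if exactly one of
$i,j$ lies in $S$.

\section{Some Key Lemmas}

\begin{lemma}\label{le:zeros}
A nonzero real polynomial with at most $r$ monomials has at most $r-1$ distinct
positive zeros.
\end{lemma}

\begin{lemma}\label{le:pos}
If $0<\lambda_1<\dots<\lambda_n$ and $0\le k_1<\dots<k_n$ are integers, then
$\det[\lambda_i^{k_j}]>0$.
\end{lemma}

\begin{lemma}\label{le:gap}
Let $N\ge n\ge2$, fix real numbers $\lambda_2,\dots,\lambda_n$, and put
$\lambda_1=z$. Then $QV_N=f(z)+z^Ng(z)$, where $f$ and $g$ are polynomials of
degree at most $n-1$.
\end{lemma}

\textbf{Lemma \ref{le:zeros}} is a weak form of Descartes' rule of signs, and
\textbf{Lemma \ref{le:pos}} is a classical consequence of it \cite[Part~V]{PS}.
Their usual proofs are included. \textbf{Lemma \ref{le:gap}} is the main step.
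It could also be read off from the Pfaffian formula for a sum of minors
\cite{Oka89}, \cite{Ste}, which Robbins \cite{Rob} used in a similar way to
bound the denominator of an integral analogue. We prove it directly.

\medskip
\textbf{Proof of Lemma \ref{le:zeros}.} A single monomial has no positive zero.
If there are more monomials, divide by the lowest power of the variable and
differentiate. This removes exactly one monomial and, by Rolle's theorem, lowers
the number of distinct positive zeros by at most one. Now use induction on $r$.
\qed

\medskip
\textbf{Proof of Lemma \ref{le:pos}.} The case $n=1$ is clear. For $n\ge2$, the
determinant is a polynomial in $\lambda_n$ with at most $n$ monomials, and its
leading coefficient is positive by induction. It vanishes at
$\lambda_1,\dots,\lambda_{n-1}$, and by \textbf{Lemma \ref{le:zeros}} it has no
other positive zero. Hence it is positive for $\lambda_n>\lambda_{n-1}$.
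\qed

\medskip
\textbf{Proof of Lemma \ref{le:gap}.} Put
$v_k=(\lambda_2^k,\dots,\lambda_n^k)^T$. Let $K$ and $L$ run over the subsets of
$\{0,\dots,N-1\}$ of sizes $n-1$ and $n-2$, respectively, and write $v_K$, $v_L$
for the corresponding lists of columns in increasing order. With
$\varepsilon_k(K)=(-1)^{|\{l\in K:\ l<k\}|}$, define
\[
a_k=\sum_{K\not\ni k}\varepsilon_k(K)\det v_K,\qquad
d_k=\sum_{K\ni k}\varepsilon_k(K)\det v_K,\qquad
s_k=a_k+d_k.
\]
Expanding each determinant in $V_N$ along its first row gives
$V_N=\sum_{k=0}^{N-1}a_kz^k$. In $d_k$, moving the column $v_k$ to the front
absorbs the sign, so
\[
d_k=\sum_L\det[v_k,v_L]=\sum_{i=2}^n\gamma_i\lambda_i^k\qquad(0\le k<N).
\]
Here the sets $L$ containing $k$ contribute zero, so the sum is over all $L$,
and therefore the coefficients $\gamma_i$ do not depend on $k$.

The signs $\varepsilon_k(K)$ and $\varepsilon_{k+1}(K)$ differ exactly when
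$k\in K$. Thus $s_{k+1}=a_k-d_k$, and
\[
s_kz^k-s_{k+1}z^{k+1}=(1-z)a_kz^k+(1+z)d_kz^k.
\]
Summing over $0\le k<N$, we obtain
\begin{equation}\label{eq:tel}
(1-z)V_N=s_0-s_Nz^N-(1+z)\sum_{i=2}^n\gamma_i\,
\frac{1-\lambda_i^Nz^N}{1-\lambda_iz}.
\end{equation}
Multiply by $Q/(1-z)$, which is a constant times $\prod_{i=2}^n(1-\lambda_iz)$.
Every term on the right then has the required form.
\qed

\section{The Volume Formula for the Finite-time Controllable Region}

The following is Theorem~4 of paper \cite{Zhao22}, together with its determinant
form.

\begin{theorem}\label{th:main}
Let the single-input system have eigenvalues $0<\lambda_1<\dots<\lambda_n$, and
let $N\ge n$. Then
\begin{align}
\vol R_N(A)&=\kappa V_N,\label{eq:vol}\\
QV_N&=D_N.\label{eq:det}
\end{align}
If $Q\ne0$, then
\begin{align}
V_N&=\sum_{S\subseteq I}c_S\Upsilon_S^N\Phi_S\Phi_{\bar S}
=\sum_{S\subseteq I}c_{\bar S}\Upsilon_{\bar S}^N\Phi_S\Phi_{\bar S}
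\label{eq:sum}\\
&=\Phi_I\sum_{S\subseteq I}c_S\Upsilon_S^N
\prod_{\substack{i<j\\ \textnormal{split by }S}}
\frac{1-\lambda_i\lambda_j}{\lambda_j-\lambda_i}.\label{eq:fac}
\end{align}
If $Q=0$, these sums are undefined as written, and $V_N$ is their limit from
points with $Q\ne0$.
\end{theorem}

If $\lambda_n<1$, only the term $S=\emptyset$ of the first sum survives as
$N\to\infty$. The infinite-time formula $V_\infty=\Phi_I$ of paper
\cite{Zhao20a} is thus a consequence of the theorem.

Eq.~\eqref{eq:fac} corrects a sign in the last of the equivalent forms printed
in \cite{Zhao22}. The denominators there are $\lambda_k-\lambda_j$ with $j\in S$
and $k\notin S$, whichever index is larger. For $n=2$, that choice reverses the
sign of the term $S=\{2\}$ and disagrees with Eq.~\eqref{eq:sum}.

\medskip
\textbf{Proof of Theorem \ref{th:main}.}
(1) Since $WA^kb=(\beta_i\lambda_i^k)_{i=1}^n$, we have
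\[
\det[A^{k_1}b,\dots,A^{k_n}b]
=\det(W^{-1})\,\beta_1\cdots\beta_n\det[\lambda_i^{k_j}].
\]
So Eq.~\eqref{eq:vol} follows from \textbf{Theorem \ref{th:zon}} and
\textbf{Lemma \ref{le:pos}}.

\medskip
(2) We prove Eq.~\eqref{eq:det} as a polynomial identity, for all $N\ge n$, by
induction on $n$. For $n=1$ it is the geometric sum. For $n\ge2$, it is enough to
prove it on a nonempty open set. So fix distinct numbers
$\lambda'=(\lambda_2,\dots,\lambda_n)$ in $(0,1)$, put $\lambda_1=z$, and
consider
\[
E(z)=QV_N-D_N.
\]

\emph{$E$ has at most $2n-1$ monomials.} By \textbf{Lemma \ref{le:gap}} and the
expansion of $D_N$ along its first row, only the $2n$ exponents $0,\dots,n-1$
and $N,\dots,N+n-1$ can occur. At $z=0$, the first row of each determinant in
$V_N$ and $D_N$ is either $(1,0,\dots,0)$ or zero. Taking a factor $\lambda_i$
out of each remaining row gives
\[
V_N(0,\lambda')=\lambda_2\cdots\lambda_nV_{N-1}(\lambda'),\qquad
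D_N(0,\lambda')=\lambda_2\cdots\lambda_nD_{N-1}(\lambda').
\]
Also $Q(0,\lambda')=Q(\lambda')$. Hence $E(0)=0$ by induction, and the exponent
$0$ does not occur.

\emph{$E$ has $2n-1$ distinct positive zeros}, namely $1$, $\lambda_i$ and
$1/\lambda_i$ for $2\le i\le n$. Indeed, $Q$ vanishes at $z=1$ and
$z=1/\lambda_i$, and $V_N$ vanishes at $z=\lambda_i$. The first row of $D_N$ is
zero at $z=1$, equals row $i$ at $z=\lambda_i$, and equals $-\lambda_i^{1-N-n}$
times row $i$ at $z=1/\lambda_i$.

By \textbf{Lemma \ref{le:zeros}}, $E=0$.

\medskip
(3) It remains to expand $D_N$, which is a standard computation (compare
\cite{Bre} and \cite[\S2]{FH}). Its $i$-th row is
$(\lambda_i^{j-1})_j-\lambda_i^N(\lambda_i^{n-j})_j$. By linearity in the rows
and the Vandermonde formula
$\det[p_i^{n-j}q_i^{j-1}]=\prod_{i<j}(p_iq_j-p_jq_i)$,
\[
D_N=\sum_{S\subseteq I}(-1)^{|S|}\Upsilon_S^N\prod_{i<j}(p_iq_j-p_jq_i),\qquad
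(p_i,q_i)=\begin{cases}(\lambda_i,1),&i\in S,\\(1,\lambda_i),&i\notin S.\end{cases}
\]
The factor of a pair $i<j$ is $\pm(1-\lambda_i\lambda_j)$ if the pair is split
by $S$, and $\pm(\lambda_j-\lambda_i)$ otherwise. In both cases the minus sign
occurs exactly when $i\in S$, so the total sign is
$(-1)^{|S|+\sum_{i\in S}(n-i)}=c_S$. On division by $Q$, the factors of the
split pairs cancel and $\Phi_S\Phi_{\bar S}$ remains. This is the first sum in
Eq.~\eqref{eq:sum}. Replacing $S$ by $\bar S$ gives the second, and taking
$\Phi_I$ out of the first gives Eq.~\eqref{eq:fac}. The assertion for $Q=0$
holds because the polynomial $V_N$ is continuous.
\qed

\medskip
For example, when $n=2$ and $Q\neq0$ the theorem reads
\begin{align*}
V_N&=\frac{(1-\lambda_1^{N+1})(\lambda_2-\lambda_2^N)
-(\lambda_1-\lambda_1^N)(1-\lambda_2^{N+1})}
{(1-\lambda_1)(1-\lambda_2)(1-\lambda_1\lambda_2)}\\
&=(1-\lambda_1^N\lambda_2^N)\Phi_{\{1,2\}}
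+(\lambda_1^N-\lambda_2^N)\Phi_{\{1\}}\Phi_{\{2\}}.
\end{align*}

\section{Three Further Cases of Theorem \ref{th:main}}

Paper \cite{Zhao22} also states three variants of the formula. We derive them
here because some of their signs need adjusting. For instance, the first and
third, as printed there, give negative values when $n=1$.

\subsection{The narrow controllable region}

Assume the hypotheses of \textbf{Theorem \ref{th:main}} and $Q\ne0$. Since
$\det A=\Upsilon_I$, dividing the second sum in Eq.~\eqref{eq:sum} by
$\Upsilon_I^N$ gives
\[
\vol R_N^c(A)=\kappa\sum_{S\subseteq I}c_{\bar S}\Upsilon_S^{-N}\Phi_S\Phi_{\bar S}.
\]

\subsection{Distinct negative eigenvalues}

Replacing $u_k$ by $(-1)^ku_k$ shows that $R_N(A)=R_N(-A)$. So if the eigenvalues
of $A$ are distinct and negative and $N\ge n$, the volume is given by
\textbf{Theorem \ref{th:main}} applied to their absolute values, listed in
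increasing order.

\subsection{Linear continuous-time systems}

Let $A$ have real eigenvalues $\mu_1<\dots<\mu_n$ with $\mu_i+\mu_j\ne0$ for all
$i\le j$. For $T>0$, let
\[
\mathcal R_T=\Bigl\{\int_0^Te^{At}b\,u(t)\,dt:\ u\text{ measurable},\ |u(t)|\le1\Bigr\}.
\]
This compact convex set has support function
$\xi\mapsto\int_0^T|\langle\xi,e^{At}b\rangle|\,dt$. For $h=T/N$, the support
function of $hR_N(e^{hA})$ is a Riemann sum of this integral, and it converges
uniformly on $\|\xi\|=1$ as $N\to\infty$. Hence the sets converge in the
Hausdorff metric, and their volumes converge. With $\lambda_i=e^{h\mu_i}$, we
have $Q\ne0$, the constant $\kappa$ does not depend on $h$, and
\[
h^{|S|}\Phi_S\longrightarrow\Psi_S=\prod_{i\in S}\frac{-1}{\mu_i}
\prod_{\substack{i<j\\ i,j\in S}}\frac{\mu_i-\mu_j}{\mu_i+\mu_j}.
\]
Therefore Eqs.~\eqref{eq:vol} and \eqref{eq:sum} give
\[
\vol\mathcal R_T=\kappa\sum_{S\subseteq I}c_S
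\exp\Bigl(T\sum_{i\in S}\mu_i\Bigr)\Psi_S\Psi_{\bar S}.
\]

\section{Conclusions}

For a single-input system with distinct positive eigenvalues, the finite-time
volume formula rests on the telescoping sum \eqref{eq:tel} and Rolle's theorem.
The induction supplies only one value, $E(0)=0$, and the sum over subsets appears
only at the end, when a determinant is expanded. As a result, the auxiliary
identity and the regrouping in \cite{Zhao22} and \cite{Bre} are not needed. Nor
are the Pfaffian reductions of \cite{Ste} and \cite{Oka98}, or the separate
evaluation of infinite sums required by the method of \cite{Mac} and \cite{FH}.

\end{document}
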